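\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Solve}{\mbox{\sc Solve}}
\newcommand{\Recover}{\mbox{\sc Recover}}
\newcommand{\FindOther}{\mbox{\sc FindOther}}
\newcommand{\ZeroRecover}{\mbox{\sc ZeroRecover}}
\newcommand{\TO}{\,{\to}\,}
\newcommand{\val}{\mathit{val}}

\title{Choosing a side: a short proof that\\ solving Mean-Payoff Games reduces to strategy recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a Mean-Payoff Game (MPG), two players move a token along the edges of a finite weighted graph and compete over the long-run average cost. Dorfman and Zwick proved that solving an MPG is equivalent, under polynomial time Turing reductions, to finding optimal positional strategies when the values are given, when all values are promised to be~$0$, or when an optimal strategy of the opponent is given.

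\medskip\noindent
We give a short proof of their theorem that assumes only positional determinacy. The maximizer chooses a side of the game and may restart at a high price, while the minimizer may quit with outcome~$0$. All values of the resulting game are~$0$, and quitting is optimal. The first move of any optimal positional strategy of the maximizer compares a value of the original game with a threshold. Binary search and self-reducibility finish the proof for rational costs. A variant, which borrows the product of Dorfman and Zwick, handles real costs in the unit-cost arithmetic model with one oracle call per vertex.
\end{abstract}

\section{Introduction}\label{S-intro}

In many optimization problems on graphs, the optimal values point to the optimal choices. Shortest paths can be read off the distances, and one move of lookahead turns the values of a discounted game into optimal strategies. \emph{Mean-Payoff Games (MPGs)} \cite{EM79} behave differently. Their outcome ignores every finite part of the play, so a good move and a bad move may lead to vertices of the same value.

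Dorfman and Zwick \cite{DZ26} studied this difference through four problems. In all of them, an optimal strategy means a positional strategy that is optimal from every vertex.
\begin{center}
\begin{tabular}{lll}
Problem & Input & Output\\ \hline
\Solve & an MPG & its values, optimal $\sigma_0$ and $\sigma_1$\\
\Recover & an MPG and its values & optimal $\sigma_0$ and $\sigma_1$\\
\FindOther & an MPG and an optimal $\sigma_0$ & an optimal $\sigma_1$\\
\ZeroRecover & an MPG whose values are all $0$ & optimal $\sigma_0$ and $\sigma_1$
\end{tabular}
\end{center}
Here $\sigma_i$ is a strategy of player~$i$. We give a simpler proof of their main result:

\begin{theorem}[Dorfman and Zwick \cite{DZ26}]\label{T-main}
Each of \Solve, \Recover, \FindOther\ and \ZeroRecover\ has a polynomial time Turing reduction to each of the others.
\end{theorem}

As usual, polynomial time refers to rational costs written in binary. Theorem~\ref{T-real} gives the same equivalence for arbitrary real costs, with arithmetic operations and comparisons at unit cost.

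The question of strategy recovery was raised by Andersson and Miltersen \cite{AM09}, and Mamino \cite{Mamino17} answered it for stochastic mean-payoff games. An analogous result of Friedmann for parity games is reported in \cite{DZ26}.

The proof in \cite{DZ26} makes all values of a game equal and multiplies the result by its negation. It extracts strategies by interleaving oracle calls, some of which may violate the promise, and checks the answers with a minimum mean cycle algorithm. A recursive peeling procedure then undoes the equalization. A further reduction deals with \FindOther.

Theorem~\ref{T-main} now also follows from the recent polynomial time algorithms for MPGs, which originate in work of OpenAI. (See Comin \cite{Comin26} and Lu, Xiao, and Fang \cite{LXF26}.) That route gives a much stronger conclusion, but it needs a recursive fixed-point search with a delicate analysis, and the cited versions also use the ellipsoid method. We do not use these algorithms.

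Our proof consists of one lemma about one linear-size construction, followed by two textbook steps. The lemma serves all three oracles at once. Every query satisfies its promise, so nothing has to be checked or interleaved. There is no peeling, and for rational costs there is no product.

The parts of the construction are not new. Costly edges back to a start vertex come from the reduction of Chatterjee, Henzinger, Krinninger, and Nanongkai \cite[Section~6.3]{CHKN14} to energy games that one player wins everywhere. The jump edges of \cite{DZ26} are similar. Escape edges are used in \cite{DZ26} for \FindOther, and earlier by Bj\"orklund and Vorobyov \cite{BV07}. Both \cite{Mamino17} and \cite{DZ26} pair a game with its negation, in order to \emph{average} the two values. The simplification comes from letting a player \emph{choose} between the two games, and reading only this choice from the oracle's answer. The two textbook steps are binary search for the values and edge-by-edge extraction of strategies. (See, e.g., \cite{BV07,ZP96}. The second step also appears in~\cite{DZ26}.)

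\subsection*{Paper organization}

Section~\ref{S-MPG} fixes the definitions and Section~\ref{S-overview} explains the idea. Section~\ref{S-transform} gives the construction and its lemma, and Section~\ref{S-reduce} derives Theorem~\ref{T-main}. Section~\ref{S-real} is needed only for real costs. Section~\ref{S-concl} contains final remarks.

\section{Mean-Payoff Games}\label{S-MPG}

\begin{definition}[Games, plays and strategies]
An MPG $G=(V,V_0,V_1,E,c)$ is a finite directed graph $(V,E)$ with no dead ends, a partition $V=V_0\cup V_1$, and costs $c:E\to\mathbb{R}$. A \emph{play} is an infinite walk, in which player~$i$ picks the next edge at the vertices of~$V_i$. Let $A_N$ be the average cost of its first $N$ edges. Its \emph{outcome} is $\limsup_N A_N$, which player~$0$ minimizes and player~$1$ maximizes. A \emph{strategy} picks the next edge as a function of the walk so far. It is \emph{positional} if it looks only at the current vertex.
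\end{definition}

We write $n=|V|$ and $m=|E|$. The only result that we quote is positional determinacy.

\begin{theorem}[\cite{EM79,GKK88}]\label{T-det}
Every MPG $G$ has \emph{values} $\val_G:V\to\mathbb{R}$ and positional strategies $\sigma_0,\sigma_1$ of the two players such that, for every $v\in V$:
\begin{itemize}
\item every play from $v$ that follows $\sigma_0$ has $\limsup_N A_N\le\val_G(v)$;
\item every play from $v$ that follows $\sigma_1$ has $\liminf_N A_N\ge\val_G(v)$.
\end{itemize}
\end{theorem}

Positional strategies with these properties are called \emph{optimal}.\footnote{Writing $\limsup$ in the second condition defines the same optimal strategies. To see this, apply the theorem to the game in which player~$1$ keeps only the edges of $\sigma_1$.} We use two immediate consequences. First, if any strategy of player~$1$, positional or not, ensures an outcome of at least $\alpha$ from~$v$, then $\val_G(v)\ge\alpha$, as we see by playing it against $\sigma_0$. The symmetric statement holds for player~$0$. Second, when both players use positional strategies, the play closes a simple cycle at its first repeated vertex and follows that cycle forever. The outcome is the mean cost of the cycle. In particular, every value is the mean cost of a simple cycle, and can be read off a pair of optimal strategies.

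\section{Overview}\label{S-overview}

An oracle for \Solve\ answers the other three problems directly. We therefore fix an oracle for any one of \Recover, \FindOther\ and \ZeroRecover, call it \emph{the oracle}, and use it to solve a game~$G$.

Suppose that we want to compare $\val_G(v)$ with $0$. Let player~$1$ begin by choosing which side of~$G$ to play from~$v$. This choice is worth $|\val_G(v)|\ge0$. Next, allow player~$1$ to return to the choice after any move, for a large fee. A single fee does not affect the outcome, so all values are now at least~$0$. Finally, allow player~$0$ to escape after any move with outcome~$0$. All values become exactly~$0$ and escaping is optimal, so we have a valid input for the oracle.

The oracle returns a \emph{positional} strategy of player~$1$, which picks the same side after every restart. If that side had a negative value, player~$0$ could make player~$1$ either lose there or pay the fee again and again. So the chosen side tells us that $\val_G(v)\ge0$, or that $\val_G(v)\le0$.

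\section{Game transformations}\label{S-transform}

\subsection{Shifting and negating}

Let $G-\lambda$ be the game $G$ with $\lambda$ subtracted from every cost. Let $-G$ be the game $G$ with the costs negated and the players exchanged. By Theorem~\ref{T-det},
\[ \val_{G-\lambda}=\val_G-\lambda \qquad\text{and}\qquad \val_{-G}=-\val_G\;, \]
and the optimal strategies of player~$1$ in $-G$ are those of player~$0$ in~$G$.

\subsection{Choosing, restarting and escaping}

Let $K$ be an MPG with costs $c$, let $S$ be a nonempty set of its vertices, and let $M=1+\sum_e|c(e)|$. We turn $K$ into a game $K^S$ as follows. Add a \emph{root}~$r$ of player~$1$, with an edge $r\TO s$ of cost~$0$ for each $s\in S$. Add a vertex~$t$ of player~$0$ whose only outgoing edge is a loop of cost~$0$. Replace each edge $e=(u\TO v)$ of~$K$ by
\[
\begin{array}{ccccccc}
u & \xrightarrow{\ c(e)\ } & x_e & \xrightarrow{\ \ 0\ \ } & y_e & \xrightarrow{\ \ 0\ \ } & v\\[3pt]
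  & & \big\downarrow\rlap{$\scriptstyle 0$} & & \big\downarrow\rlap{$\scriptstyle -M$} & & \\[3pt]
  & & t & & r & &
\end{array}
\]
where $x_e$ is a new vertex of player~$0$ and $y_e$ is a new vertex of player~$1$. We call $x_e\TO t$ an \emph{escape} and $y_e\TO r$ a \emph{restart}.

At a vertex of $K$ we identify the move to $x_e$ with the edge~$e$. A play that starts at a vertex of~$K$, and never escapes or restarts, is then a play of~$K$ with every edge subdivided. Subdivision divides its outcome by~$3$.

\begin{lemma}\label{L-main}
Suppose that $\val_K(s^*)\ge0$ for some $s^*\in S$. Then:
\begin{enumerate}
\item[(a)] All values of $K^S$ are $0$, and every positional strategy of player~$0$ that always escapes is optimal.
\item[(b)] If an optimal positional strategy $\tau$ of player~$1$ in $K^S$ uses $r\TO s$, then $\val_K(s)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If player~$0$ always escapes, every play reaches~$t$ and has outcome~$0$. It remains to show that player~$1$ can ensure an outcome of at least~$0$ from every vertex. Let player~$1$ restart at the first opportunity and never again, move from $r$ to~$s^*$, and follow an optimal strategy of~$K$ at the vertices of~$K$. If the play reaches~$t$, its outcome is~$0$. Otherwise it restarts once, and continues as a subdivided play of~$K$ from~$s^*$ in which player~$1$ plays optimally. Its outcome is then at least $\val_K(s^*)/3\ge0$.

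(b) Let player~$0$ never escape, and follow an optimal strategy of~$K$ at the vertices of~$K$. Consider the play from~$r$ against~$\tau$. Both strategies are positional, so the play ends by repeating a simple cycle. By~(a) and the optimality of~$\tau$, this cycle has nonnegative cost.

Suppose that the play restarts. It then returns to its first vertex~$r$, so the restart edge lies on the cycle. But a simple cycle containing a restart edge costs at most $\sum_e|c(e)|-M<0$, a contradiction. Hence, after its first edge, the play is a subdivided play of~$K$ from~$s$ in which player~$0$ plays optimally. Its outcome is at least~$0$ and at most $\val_K(s)/3$.
\end{proof}

\begin{corollary}\label{C-select}
Given an MPG $K$ and a set $S$ that contains a vertex of nonnegative value, one oracle call finds such a vertex in~$S$.
\end{corollary}

\begin{proof}
By Lemma~\ref{L-main}(a), the game $K^S$ is a valid input to \ZeroRecover. With the zero vector it is a valid input to \Recover, and with any positional strategy that always escapes it is a valid input to \FindOther. In each case the answer includes an optimal strategy of player~$1$. By Lemma~\ref{L-main}(b), we may return the vertex that this strategy chooses at~$r$.
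\end{proof}

\section{Reducing \Solve\ to the other three problems}\label{S-reduce}

Let $G$ have rational costs. Multiplying them by a common denominator scales the values and preserves the optimal strategies. We may thus assume that the costs are integers in $[-W,W]$, for an integer $W\ge1$ of polynomial bit length.

\subsection{Finding the values}

\begin{lemma}\label{L-values}
The values of $G$ can be computed in polynomial time using the oracle.
\end{lemma}

\begin{proof}
Fix $v\in V$. For a rational $\lambda$, let $K$ be the disjoint union of $G-\lambda$ and $-(G-\lambda)$, and let $S$ consist of the two copies of~$v$. Their values are $\val_G(v)-\lambda$ and $\lambda-\val_G(v)$, so at least one is nonnegative. By Corollary~\ref{C-select}, one call gives us a true inequality, either $\val_G(v)\ge\lambda$ or $\val_G(v)\le\lambda$.

Start with $[-W,W]$ and repeatedly take $\lambda$ to be the midpoint. After $O(\log(2nW))$ calls we have a closed interval $[a,b]$ of length less than $1/n^2$ that contains $\val_G(v)$. All midpoints have $O(\log(2nW))$ bits. Being the mean of a simple cycle, $\val_G(v)$ is a fraction with denominator at most~$n$. Distinct fractions of this kind differ by at least $1/n^2$, so it is the only one in $[a,b]$. We find it by testing $\lceil qa\rceil/q$ for $q=1,\dots,n$.
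\end{proof}

\subsection{Finding the strategies}\label{sub-strategies}

For an edge $e$ leaving a vertex $u\in V_1$, let $G_e$ be $G$ without the other edges leaving~$u$. An optimal strategy of player~$0$ in $G$ keeps its guarantee in $G_e$, so $\val_{G_e}\le\val_G$. Call $e$ \emph{good} if equality holds at every vertex. Each $u\in V_1$ has a good edge: if an optimal strategy of player~$1$ uses~$e$, then it too keeps its guarantee in~$G_e$.

\begin{proof}[Proof of Theorem~\ref{T-main}]
Go through the vertices $u\in V_1$ in turn. Find a good edge $e$ leaving~$u$ in the current game, by applying Lemma~\ref{L-values} to each candidate, and delete the other edges leaving~$u$. The values never change. In the final game player~$1$ has a single strategy $\sigma_1$, which must be optimal there. The plays of that game are exactly the plays of~$G$ that follow~$\sigma_1$, so $\sigma_1$ is optimal in~$G$. The same procedure applied to $-G$ gives an optimal strategy of player~$0$.

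This solves $G$ with $O(m)$ applications of Lemma~\ref{L-values}. Thus \Solve\ reduces to each of the other three problems, and each of them trivially reduces to \Solve.
\end{proof}

\section{Real costs}\label{S-real}

Only the binary search used the rationality of the costs. It can be replaced by the product of \cite{DZ26}, with which Corollary~\ref{C-select} finds a good edge directly.

\begin{theorem}\label{T-real}
An MPG with $n$ vertices and real costs can be solved with $n$ calls to any one of \Recover, \FindOther\ and \ZeroRecover, all on valid inputs, and $n^{O(1)}$ further steps, counting each arithmetic operation or comparison as one step. Hence Theorem~\ref{T-main} also holds in this model.
\end{theorem}

\begin{proof}
For disjoint games $G$ and $H$, the vertices of $G\times H$ are the ordered pairs $(a,b)$ with one vertex from each game, in either order. The pair $(a,b)$ belongs to the owner of~$a$. For each edge $a\TO a'$ there is an edge $(a,b)\TO(b,a')$ of the same cost. A play from $(v,w)$, with $v$ in $G$ and $w$ in~$H$, thus alternates between a play of~$G$ and a play of~$H$. By following optimal strategies in both, player~$0$ keeps $\limsup_N A_N$ at most $\frac12(\val_G(v)+\val_H(w))$, and player~$1$ keeps $\liminf_N A_N$ at least this number. It is therefore the value of $(v,w)$.

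Let $u\in V_1$. For each edge $e$ leaving $u$, take a separate copy of $G_e\times(-G)$. Add to it a vertex~$s_e$ of player~$0$ with edges of cost~$0$ to all pairs $(v,\bar v)$, where $v\in V$ and $\bar v$ is its copy in $-G$. In the union~$K$ of these games,
\[ \val_K(s_e)\;=\;\tfrac12\,\min_{v\in V}\bigl(\val_{G_e}(v)-\val_G(v)\bigr)\;. \]
As $\val_{G_e}\le\val_G$, this is nonnegative exactly when $e$ is good. A good edge exists, so Corollary~\ref{C-select}, with $S$ the set of all $s_e$, finds one in a single call. The procedure of Section~\ref{sub-strategies} now yields optimal strategies of both players in $|V_1|+|V_0|=n$ calls. The values are the means of the cycles that these two strategies form.
\end{proof}

\section{Concluding remarks and open problems}\label{S-concl}

For the threshold problem with integer costs, one call is enough. A negative value is at most $-1/n$, so the comparison in Lemma~\ref{L-values} with $\lambda=-1/(2n)$ decides whether $\val_G(v)\ge0$. The query has $O(m)$ vertices and edges, and only one edge of the answer is read.

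Dorfman and Zwick asked whether \Solve\ has a polynomial time many-one reduction to strategy recovery. The polynomial time algorithms \cite{Comin26,LXF26} answer this formally, since the reduction can solve the game by itself. A finer question is left open here. Can all values and both strategies be obtained from a single query with $O(m)$ edges, using nearly linear additional time?

\end{document}
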